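# WEIGHTED BLOCK FACTORIZATIONS FOR SADDLE POINT PROBLEMS: A PRODUCT RULE FOR THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric block factorization preconditioner for saddle point problems is known to yield a real spectrum if its two blocks satisfy one-sided conditions. We modify it, for a symmetric positive definite leading block, by two scalar weights, namely the spectral bounds $\alpha_1,\alpha_2$ of the preconditioned leading block. The spectrum is then real for every symmetric positive definite Schur complement preconditioner. If $\beta_1\le1\le\beta_2$ are spectral bounds of the preconditioned inexact Schur complement, it lies in $[\alpha_1\beta_1,\alpha_2\beta_2]$, and a conjugate gradient method for this interval needs no additional solves per step. The product rule extends, with Chebyshev acceleration, to block tridiagonal multiple saddle point systems. For right-hand sides confined to the last block, the resulting bound for the error in that block is exactly optimal in the worst case. No segregated method does better with the same number of solves with the last Schur complement preconditioner, even if it may invert all earlier Schur complements exactly.

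2020 *Mathematics Subject Classification.* Primary 65F10, 65F08, 65N22.

*Key words and phrases.* Saddle point problems, block factorization, conjugate gradient method, multiple saddle point systems, lower bounds.

## 1. Introduction

The subject of this paper is the iterative solution of

$$\mathcal K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}.\tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $m$. The solution is denoted by $x_*=(u_*,p_*)$. Two symmetric positive definite preconditioners $\hat A$ and $\hat C$ are given, and we write

$$C=BA^{-1}B^T,\qquad H=B\hat A^{-1}B^T$$

for the exact and the inexact Schur complement. The quality of the preconditioners is described by

$$\alpha_1\hat A\le A\le\alpha_2\hat A,\qquad 0<\alpha_1\le\alpha_2,\tag{1.2}$$

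$$\beta_1\hat C\le H\le\beta_2\hat C,\qquad 0<\beta_1\le1\le\beta_2,\tag{1.3}$$

in the usual ordering of symmetric matrices. The normalization $\beta_1\le1\le\beta_2$ can be reached, without changing $\beta_2/\beta_1$, by multiplying $\hat C$ by any one Rayleigh quotient $\langle Hq,q\rangle/\langle\hat Cq,q\rangle$.

Bank, Welfert and Yserentant [1] studied the iteration with the symmetric preconditioner

$$\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\B&H-\hat C\end{pmatrix}.$$

Zulehner [16] sharpened their estimates. He also found two special cases in which $\hat{\mathcal K}^{-1}\mathcal K$ has a positive spectrum and conjugate gradients apply: $\hat A<A$ with $\hat C>H$, and $\hat A>A$ with $\hat C<H$. The second case was developed further by Schöberl and Zulehner [15], and Notay [9] gave eigenvalue bounds for this and several other block preconditioners. In the general case (1.2), (1.3) the eigenvalues are complex, and they may even surround the origin (Remark 2.3). A one-sided condition on $\hat A$ also underlies the conjugate gradient method of Bramble and Pasciak [3]; see Greif, Liesen and Ramme [5] for a recent account.

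In [16] the iteration is interpreted as a correction method. It aims at removing the whole defect in $Bu=g$, and it adds the whole resulting correction to $p$. In computational fluid dynamics it is customary to add only a fraction of the pressure correction (Patankar [10]). This suggests the question treated here: with which weights should the defect and the correction enter, if the iteration is to be accelerated?

The answer is to take $\alpha_1$ and $\alpha_2$ as the two weights. The special cases then become unnecessary. The spectrum is real for every $\hat C$, and under (1.3) it lies in $[\alpha_1\beta_1,\alpha_2\beta_2]$. With

$$\kappa=\frac{\alpha_2\beta_2}{\alpha_1\beta_1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \chi_k=\frac{2\rho^k}{1+\rho^{2k}},\tag{1.4}$$

we obtain a conjugate gradient method which reduces an energy seminorm of the error by the factor $\chi_k$ in $k$ steps. The number $\kappa$ is also the best bound that (1.2) and (1.3) give for the condition number of $\hat C^{-1}C$. Thus one product with $A$ per step gives the same worst-case rate as conjugate gradients for the Schur complement with an exact solve with $A$ in every step.

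The rule extends to block tridiagonal systems with semidefinite diagonal blocks of alternating sign. For such systems Pearson and Potschka [11] proposed a positive definite factorized preconditioner for MINRES, and Bergamaschi, Martínez, Pearson and Potschka [2] bounded the eigenvalues for block diagonal preconditioners. In both cases the preconditioned matrix is indefinite. With the solves used in [11] and suitable weights we obtain one positive interval, whose endpoints are the products of the spectral bounds of the blocks.

Finally we show that $\chi_k$ cannot be improved, for any $k$, by a segregated method that uses $k$ solves with the last Schur complement preconditioner. The class of methods is defined in Section 6. For two blocks the order $\sqrt\kappa\,\log(1/\varepsilon)$ of the necessary work is known from convex optimization, up to constant factors (Scaman et al. [14], Salim et al. [13]).

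For two blocks the weighted preconditioners belong to the two-parameter family of Krzyżanowski [8], which was also studied by Pestana and Wathen [12]. To our knowledge, the choice of parameters made here and its consequences are new.

Section 2 introduces the weighted preconditioner and an equivalent triangular form. Section 3 contains the basic spectral estimate. It is applied to (1.1) in Section 4 and to block tridiagonal systems in Section 5. The lower bound is proved in Section 6, and Section 7 compares the estimates with those of [16].

## 2. The weighted preconditioner

### 2.1. Definition

Let $\omega,\tau>0$, and put $\Omega=\operatorname{diag}(I,\omega I)$ and $\Theta=\operatorname{diag}(I,\tau I)$. We replace $\hat{\mathcal K}^{-1}$ by $\Omega\hat{\mathcal K}^{-1}\Theta$. This matrix maps a residual $(r,s)$ to the correction $(v,\omega q)$, where

$$\hat A\hat v=r,\qquad \hat Cq=B\hat v-\tau s,\qquad v=\hat v-\hat A^{-1}B^Tq.\tag{2.1}$$

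The preconditioned matrix is

$$\mathcal T=\Omega\hat{\mathcal K}^{-1}\Theta\,\mathcal K .$$

The method of [1] and [16] is the case $\omega=\tau=1$.

### 2.2. A triangular form

We introduce the symmetric matrices

$$R=(A-\omega\hat A)\hat A^{-1}(\tau\hat A-A),\qquad G=\frac1{\omega\tau}\left[(\omega+\tau)\hat A^{-1}-\hat A^{-1}A\hat A^{-1}\right].$$

They are related by

$$R\hat A^{-1}=\omega\tau\,(AG-I).\tag{2.2}$$

Further let

$$\mathcal L=\begin{pmatrix}\hat A^{-1}&0\\ \omega\tau\,\hat C^{-1}BG&-\omega\tau\,\hat C^{-1}\end{pmatrix}\mathcal K,\qquad \mathcal Z=\begin{pmatrix}I-\omega^{-1}\hat A^{-1}A&-\omega^{-1}\hat A^{-1}B^T\\0&I\end{pmatrix}.$$

With $\mathcal D=\operatorname{diag}(R,\hat C)$ we obtain from (2.2)

$$\mathcal A:=\mathcal D\mathcal L=\omega\tau\begin{pmatrix}AGA-A&(AG-I)B^T\\B(GA-I)&BGB^T\end{pmatrix}.\tag{2.3}$$

This matrix is symmetric and does not depend on $\hat C$.

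The substitution $u\mapsto\hat A^{1/2}u$ changes $\mathcal T,\mathcal L,\mathcal Z$ by a similarity and $\mathcal A,\mathcal D$ by a congruence, and it leaves $C$ and $H$ unchanged. In proofs we may therefore assume $\hat A=I$.

**Lemma 2.1.** *For all $\omega,\tau>0$ we have $\mathcal T\mathcal Z=\mathcal Z\mathcal L$, and $\mathcal T$ and $\mathcal L$ have the same characteristic polynomial.*

*Proof.* Let $\hat A=I$ and $(y',p')=\mathcal L(y,p)$, that is,

$$y'=Ay+B^Tp,\qquad \hat Cp'=B\left[(\omega+\tau)y'-Ay'-\omega\tau y\right].$$

Then $\mathcal Z(y,p)=(u,p)$ with $u=y-y'/\omega$. We apply (2.1) to $(r,s)=\mathcal K(u,p)$. This gives $\hat v=y'-Ay'/\omega$ and

$$\omega(\hat v-\tau u)=(\omega+\tau)y'-Ay'-\omega\tau y .$$

Hence $\omega q=p'$ and $v=y'-(Ay'+B^Tp')/\omega$, which means $(v,\omega q)=\mathcal Z(y',p')$.

The matrix $\mathcal Z$ is nonsingular unless $\omega$ is an eigenvalue of $A$. So the characteristic polynomials agree for all but finitely many $\omega$, and by continuity for all $\omega$. □

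*Remark 2.2.* Up to a factor, (2.3) is the matrix of Bramble and Pasciak [3] for the approximate inverse $G$ of $A$. Their scalar product would have $A-G^{-1}$ as its first block, whereas ours has $R$. The block diagonal form known from [8] and [16] for $\mathcal T$ has a multiple of $H-\hat C$ as its second block. It is definite only under a one-sided condition on $\hat C$.

*Remark 2.3.* Let $\hat A=I$, let $e$ be a unit eigenvector of $A$ with eigenvalue $t$, and take $B=e^T$ and $\hat C=1/c$. The span of $(e,0)$ and $(0,1)$ is invariant under $\mathcal L$. The corresponding eigenvalues are the roots of

$$\lambda^2-\left[t+c(\omega+\tau-t)\right]\lambda+c\,\omega\tau=0.\tag{2.4}$$

For $\omega=\tau=1$ and $c=4$ they run through the whole circle $|\lambda|=2$ as $t$ runs through $[4/3,4]$. By taking direct sums, $k+1$ equally spaced points of this circle can be made eigenvalues. A polynomial $P$ of degree at most $k$ with $P(0)=1$ has mean value $1$ on these points, so $P(\mathcal T)$ has spectral radius at least $1$. Without weights, therefore, (1.2) and (1.3) alone do not guarantee that any polynomial acceleration converges at a rate independent of the dimension.

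## 3. A dilation and spectral estimates

All upper bounds in this paper rest on the following lemma. Up to a shift and a scaling, the matrix $M$ is the dilation of Halmos [6].

**Lemma 3.1.** *Let $J$ be a symmetric matrix with $aI\le J\le bI$, and put*

$$S=\left[(J-aI)(bI-J)\right]^{1/2},\qquad M=\begin{pmatrix}J&S\\S&(a+b)I-J\end{pmatrix}.$$

*Then $aI\le M\le bI$, and for every $\lambda\in\mathbb C\setminus[a,b]$*

$$(a+b)I-J-S(J-\lambda I)^{-1}S=\lambda I+(a-\lambda)(b-\lambda)(J-\lambda I)^{-1}.\tag{3.1}$$

*Proof.* By diagonalizing $J$ we may assume that $J=t$ is a number. Then $M$ has trace $a+b$ and determinant $t(a+b-t)-(t-a)(b-t)=ab$, so its eigenvalues are $a$ and $b$. After multiplication by $t-\lambda$, both sides of (3.1) equal $ab-\lambda(a+b-t)$. □

For the matrix (2.3) this has the following consequence.

**Lemma 3.2.** *Assume* (1.2) *and $\{\omega,\tau\}=\{\alpha_1,\alpha_2\}$, and put $K=(\alpha_1+\alpha_2)^2/(4\alpha_1\alpha_2)$. Then $R\ge0$, $A^{-1}\le G\le KA^{-1}$, and*

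$$\alpha_1\begin{pmatrix}R&0\\0&H\end{pmatrix}\le\mathcal A\le\alpha_2\begin{pmatrix}R&0\\0&H\end{pmatrix}.\tag{3.2}$$

*Moreover, for $x=(y,p)$ and $r=Ay+B^Tp$,*

$$\langle\mathcal Ax,x\rangle=\alpha_1\alpha_2\left[\langle(G-A^{-1})r,r\rangle+\langle Cp,p\rangle\right].\tag{3.3}$$

*Proof.* Let $\hat A=I$. For $t\in[\alpha_1,\alpha_2]$ we have $(t-\alpha_1)(\alpha_2-t)\ge0$ and

$$1\le \frac{t(\alpha_1+\alpha_2-t)}{\alpha_1\alpha_2}\le K.$$

This proves the statements on $R$ and $G$.

Next apply Lemma 3.1 with $J=A$, $a=\alpha_1$ and $b=\alpha_2$. Then $S=R^{1/2}$ commutes with $A$, and

$$\mathcal A=\begin{pmatrix}RA&RB^T\\BR&B\left[(\alpha_1+\alpha_2)I-A\right]B^T\end{pmatrix}=\begin{pmatrix}S&0\\0&B\end{pmatrix}M\begin{pmatrix}S&0\\0&B^T\end{pmatrix}.$$

This gives (3.2). Expanding the right-hand side of (3.3) yields the quadratic form of (2.3). □

## 4. Convergence results for two blocks

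### 4.1. The spectrum

We call (1.2) *strict* if $\alpha_1\hat A<A<\alpha_2\hat A$. The spectrum of a matrix is denoted by $\sigma(\cdot)$.

**Theorem 4.1.** *Assume* (1.2) *and $\{\omega,\tau\}=\{\alpha_1,\alpha_2\}$. Let $\hat C$ be any symmetric positive definite matrix, and let $\mu_1\le\dots\le\mu_{n+m}$ be the eigenvalues of $\operatorname{diag}(I,\hat C^{-1}H)$. Then the following holds.*

1. *The eigenvalues of $\mathcal T$ are real. In increasing order they satisfy*
$$\alpha_1\mu_j\le\lambda_j\le\alpha_2\mu_j,\qquad j=1,\dots,n+m.$$
2. *If* (1.3) *holds, then $\sigma(\mathcal T)\subset[\alpha_1\beta_1,\alpha_2\beta_2]$.*
3. *If* (1.2) *is strict, then $\mathcal T$ is self-adjoint in the scalar product $\langle\mathcal A\mathcal Z^{-1}\cdot,\mathcal Z^{-1}\cdot\rangle$, which does not depend on $\hat C$.*

*Proof.* Suppose first that (1.2) is strict. Then $R>0$, so $\mathcal D>0$, and $\mathcal A>0$ by (3.2). The $\lambda_j$ are the eigenvalues of $\mathcal L=\mathcal D^{-1}\mathcal A$ by Lemma 2.1, and the $\mu_j$ are those of $\mathcal D^{-1}\operatorname{diag}(R,H)$. Statement 1 now follows from (3.2) and the Courant–Fischer theorem. The matrix $\mathcal L$ is self-adjoint with respect to $\mathcal A$, and $\mathcal Z$ is nonsingular. Hence $\mathcal T=\mathcal Z\mathcal L\mathcal Z^{-1}$ gives statement 3.

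If (1.2) is not strict, replace $\alpha_1,\alpha_2$, also in the weights, by $\alpha_1-\varepsilon,\alpha_2+\varepsilon$ and let $\varepsilon\to0$. This proves statement 1 in general. Statement 2 follows because all $\mu_j$ lie in $[\beta_1,\beta_2]$. □

Both ends of the interval are attained. For $t=\alpha_1$ the roots of (2.4) are $\alpha_1$ and $c\,\alpha_2$, and for $t=\alpha_2$ they are $\alpha_2$ and $c\,\alpha_1$. In the limiting cases $\hat A=A$ and $\hat C=H$ the ratio $\kappa$ is classical; for the latter see Keller, Gould and Wathen [7].

The condition on the weights is also necessary.

**Theorem 4.2.** *Let $A$, $\hat A$ and $\omega,\tau>0$ be given. The spectrum of $\mathcal T$ is real for all $m\le n$, all $B$ of rank $m$ and all symmetric positive definite $\hat C$ if and only if $\sigma(\hat A^{-1}A)$ lies in the closed interval with endpoints $\omega$ and $\tau$.*

*Proof.* Sufficiency is contained in Theorem 4.1. Let $t$ be an eigenvalue outside the interval, and put $t'=\omega+\tau-t$. Then $tt'<\omega\tau$. The discriminant of (2.4) is $(t+ct')^2-4c\,\omega\tau$. It is negative for $c=t/|t'|$ if $t'\ne0$, and for large $c$ if $t'=0$. □

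### 4.2. Conjugate gradient acceleration

Let $\{\omega,\tau\}=\{\alpha_1,\alpha_2\}$. We apply conjugate gradients to $\mathcal Lx=\mathcal Lx_*$ with the bilinear form $\langle\mathcal D\cdot,\cdot\rangle$, and denote the iterates by $x=(y,p)$. Along with $x$ we carry the vectors

$$r=f-Ay-B^Tp,\qquad v=\hat A^{-1}r,\qquad z=Av,$$

$$w=(\omega+\tau)v-\hat A^{-1}z,\qquad s=Bw-\omega\tau(g-By).$$

They are computed from these formulas for the initial guess only. Note that $w=\omega\tau Gr$ and $\mathcal L(x_*-x)=(v,\hat C^{-1}s)$. The search direction is $(d,e)$, and $h=Ad$ is stored with it. One step reads as follows.

(a) Compute $q=\hat C^{-1}s$ and $\delta=\langle z,w\rangle-\omega\tau\langle r,v\rangle+\langle s,q\rangle$. Stop if $\delta=0$.

(b) Set $(d,e,h)\leftarrow(v,q,z)+(\delta/\delta_{\rm old})(d,e,h)$. In the first step the last term is omitted.

(c) Compute
$$r'=h+B^Te,\qquad v'=\hat A^{-1}r',\qquad z'=Av',$$
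$$w'=(\omega+\tau)v'-\hat A^{-1}z',\qquad s'=B(w'-\omega\tau d).$$

(d) Compute $\theta=\delta\big/\left(\langle h,w'\rangle-\omega\tau\langle r',d\rangle+\langle s',e\rangle\right)$.

(e) Set $\delta_{\rm old}=\delta$ and
$$(y,p)\leftarrow(y,p)+\theta(d,e),\qquad (r,v,z,w,s)\leftarrow(r,v,z,w,s)-\theta(r',v',z',w',s').$$

By (2.2) we have $Rv=Aw-\omega\tau r$ and $Rv'=Aw'-\omega\tau r'$. Also $\mathcal L(d,e)=(v',\hat C^{-1}s')$. Hence $\delta=\langle\mathcal D(v,q),(v,q)\rangle$, and the denominator in (d) is $\langle\mathcal A(d,e),(d,e)\rangle$. These are the usual conjugate gradient coefficients.

A step requires one product with each of $A$, $B$ and $B^T$, two solves with $\hat A$ and one solve with $\hat C$. The same solves occur in (2.1). The constants $\beta_1,\beta_2$ are not used. As the approximation of $u_*$ we take

$$u_k=y_k+Gr_k=y_k+w_k/(\omega\tau).$$

We write $\|v\|_A=\langle Av,v\rangle^{1/2}$, and similarly for other matrices.

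**Theorem 4.3.** *Assume* (1.2), *not necessarily strict,* (1.3) *and $\{\omega,\tau\}=\{\alpha_1,\alpha_2\}$. Let $K$ be as in Lemma* 3.2, *and put*

$$\varepsilon_k^2=\langle(G-A^{-1})r_k,r_k\rangle+\|p_k-p_*\|_C^2 .$$

*Then the following holds.*

1. *The method does not break down, and it stops only if $(u_k,p_k)=(u_*,p_*)$.*
2. *For $k\ge1$ we have $\varepsilon_k\le\chi_k\varepsilon_0$, with $\chi_k$ from* (1.4).
3. *We have $\|p_k-p_*\|_C\le\varepsilon_k$ and $\|u_k-u_*\|_A\le\sqrt K\,\varepsilon_k$.*
4. *For the initial guess zero, $\varepsilon_0^2\le\|p_*\|_C^2+(K-1)\|f\|_{A^{-1}}^2$. If in addition $f=0$, then*
$$\|p_k-p_*\|_C\le\chi_k\|p_*\|_C .$$

*Proof.* From (3.2) and (1.3) we get

$$\alpha_1\beta_1\mathcal D\le\mathcal A\le\alpha_2\beta_2\mathcal D .$$

So $\mathcal A$ and $\mathcal D$ have the same kernel. Since $\mathcal D\mathcal L=\mathcal A$, this kernel is invariant under $\mathcal L$. On the quotient space by the kernel, $\mathcal D$ defines a scalar product, and $\mathcal L$ induces a self-adjoint operator with spectrum in $[\alpha_1\beta_1,\alpha_2\beta_2]$. The coefficients $\delta$ and $\theta$ depend only on equivalence classes. Hence the classes of the $x_k$ are ordinary conjugate gradient iterates for this operator.

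In particular there is no breakdown. By (3.3),

$$\langle\mathcal A(x_k-x_*),x_k-x_*\rangle=\alpha_1\alpha_2\,\varepsilon_k^2.$$

Thus $\delta=0$ implies $\varepsilon_k=0$, and statement 2 is the standard Chebyshev estimate for conjugate gradients.

The first bound in statement 3 holds because $G\ge A^{-1}$. For the second, $y_k-u_*=-A^{-1}r_k-A^{-1}B^T(p_k-p_*)$ gives

$$u_k-u_*=(G-A^{-1})r_k-A^{-1}B^T(p_k-p_*).$$

The $A$-norm of the last term is $\|p_k-p_*\|_C$. From $0\le G-A^{-1}\le(K-1)A^{-1}$ we get

$$\|(G-A^{-1})r_k\|_A^2\le(K-1)\langle(G-A^{-1})r_k,r_k\rangle .$$

The triangle and Cauchy–Schwarz inequalities now give statement 3, which also completes statement 1. Statement 4 follows from $r_0=f$. □

### 4.3. Variable Schur complement preconditioners

The scalar product in Theorem 4.1 is the same for all $\hat C$. No separate analysis is therefore needed if $\hat C$ changes from step to step.

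**Corollary 4.4.** *Let* (1.2) *be strict and $\{\omega,\tau\}=\{\alpha_1,\alpha_2\}$. Consider the Richardson iteration with the preconditioner* (2.1) *and the step length $2/(\alpha_1\beta_1+\alpha_2\beta_2)$. In each step let $\hat C$ be an arbitrary symmetric positive definite matrix satisfying* (1.3). *Then each step reduces the error, in the norm of Theorem* 4.1(3), *at least by the factor $(\kappa-1)/(\kappa+1)$.*

*Proof.* By Theorem 4.1 each iteration matrix is self-adjoint in this scalar product and has spectral radius at most $(\kappa-1)/(\kappa+1)$. □

*Remark 4.5.* For $\alpha_{1,2}=1\mp\alpha$ and $\beta_{1,2}=1\mp\beta$ the factor is $(\alpha+\beta)/(1+\alpha\beta)$. It is less than $1$ for all $\alpha,\beta<1$. For the unweighted, undamped iteration the estimate in [1] requires $\beta<1/3$. Theorem 5.5 of [16] requires $\beta<1/(1+2\alpha)$ and a further inequality. For small $\beta$, on the other hand, those estimates give the smaller factor $\alpha$.

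## 5. Convergence results for block tridiagonal systems

Now let

$$\mathcal K=\begin{pmatrix}A_0&B_1^T&&\\B_1&-A_1&\ddots&\\&\ddots&\ddots&B_N^T\\&&B_N&(-1)^NA_N\end{pmatrix},\qquad N\ge1,\tag{5.1}$$

with symmetric positive semidefinite matrices $A_i$ of order $n_i$. Let $\hat C_0,\dots,\hat C_N$ be symmetric positive definite. We put $H_0=A_0$ and $H_i=A_i+B_i\hat C_{i-1}^{-1}B_i^T$, and we assume

$$\beta_{1,i}\,\hat C_i\le H_i\le\beta_{2,i}\,\hat C_i,\qquad 0<\beta_{1,i}\le1\le\beta_{2,i},\qquad i=0,\dots,N.\tag{5.2}$$

The exact Schur complements are $C_0=A_0$ and $C_i=A_i+B_iC_{i-1}^{-1}B_i^T$. By induction they are positive definite, because $C_i$ and $H_i$ have the same kernel. Hence $\mathcal K$ is nonsingular, and the last diagonal block of $\mathcal K^{-1}$ is $(-1)^NC_N^{-1}$. The case $N=1$ includes problems with a stabilization term.

Let $\mathcal B$ be the strictly lower block triangle of $\mathcal K$, and let $\mathcal C=\operatorname{diag}((-1)^i\hat C_i)$. The symmetric preconditioner is

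$$\hat{\mathcal K}=(\mathcal C+\mathcal B)\,\mathcal C^{-1}(\mathcal C+\mathcal B)^T .$$

An application of $\hat{\mathcal K}^{-1}$ takes one solve with $\hat C_N$ and two solves with each of the other $\hat C_i$. We put

$$a_i=\beta_{1,0}\cdots\beta_{1,i},\qquad b_i=\beta_{2,0}\cdots\beta_{2,i},$$

and define the weights by

$$\omega_0=\tau_0=1,\qquad \omega_i=\frac{a_{i-1}}{\tau_{i-1}},\qquad \tau_i=\frac{b_{i-1}}{\omega_{i-1}}.\tag{5.3}$$

As before, $\Omega=\operatorname{diag}(\omega_iI)$, $\Theta=\operatorname{diag}(\tau_iI)$ and $\mathcal T=\Omega\hat{\mathcal K}^{-1}\Theta\mathcal K$.

In this section and the next, $\kappa=b_N/a_N$, and $\rho$ and $\chi_k$ are derived from $\kappa$ as in (1.4). For $\kappa>1$ the Chebyshev iteration for $[a_N,b_N]$ uses the preconditioner once per step. Its errors are $x_k-x_*=P_k(\mathcal T)(x_0-x_*)$, where

$$P_k(\lambda)=\chi_k\,T_k\!\left(\frac{b_N+a_N-2\lambda}{b_N-a_N}\right)$$

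and $T_k$ is the Chebyshev polynomial. The last blocks of $x_k$ and $x_*$ are called $p_k$ and $p_*$.

**Theorem 5.1.** *Assume* (5.2) *and choose the weights* (5.3). *Then the following holds, where statements* 2 *and* 3 *refer to the Chebyshev iteration with $\kappa>1$.*

1. $\sigma(\mathcal T)\subset[a_N,b_N]$.
2. *For every $\tilde\rho>\rho$ there is a constant $\Gamma$, depending only on $\tilde\rho$, $N$ and the constants in* (5.2), *such that*
$$\|x_k-x_*\|\le\Gamma\,\tilde\rho^{\,k}\,\|x_0-x_*\|$$
*in the norm induced by $\operatorname{diag}(\hat C_0,\dots,\hat C_N)$.*
3. *If $x_0=0$ and only the last block of the right-hand side is nonzero, then*
$$\|p_k-p_*\|_{C_N}\le\chi_k\,\|p_*\|_{C_N}.$$

*Proof.* After a block diagonal change of variables we have $\hat C_i=I$ for all $i$. Put $\eta_i=\omega_i\tau_i$. Then $\eta_0=1\in[a_0,b_0]$ and $\eta_i\eta_{i-1}=a_{i-1}b_{i-1}$. By induction,

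$$\eta_i\in[a_{i-1},b_{i-1}]\subset[a_i,b_i],\qquad i\ge1.\tag{5.4}$$

We write

$$\mathcal T-\lambda I=\Omega\hat{\mathcal K}^{-1}\mathcal F(\lambda)\,\Omega^{-1},\qquad\mathcal F(\lambda)=\Theta\mathcal K\Omega-\lambda\hat{\mathcal K}.\tag{5.5}$$

The matrix $\mathcal F(\lambda)$ is block tridiagonal. Its diagonal blocks are $(-1)^i(\eta_iA_i-\lambda I+\lambda B_iB_i^T)$, with $B_0=0$. By (5.3) its off-diagonal blocks are $(b_{i-1}-\lambda)B_i$ and $(a_{i-1}-\lambda)B_i^T$. Block elimination therefore produces the pivots $(-1)^iF_i(\lambda)$, where $F_0(\lambda)=A_0-\lambda I$ and

$$F_i(\lambda)=\eta_iA_i-\lambda I+B_i\left[\lambda I+(a_{i-1}-\lambda)(b_{i-1}-\lambda)F_{i-1}(\lambda)^{-1}\right]B_i^T.$$

Let $V_i$ embed $\mathbb R^{n_i}$ as the last block of $\mathbb R^{n_0+\dots+n_i}$. We claim that there are symmetric matrices $J_i$, independent of $\lambda$, with $a_iI\le J_i\le b_iI$, such that $F_i(\lambda)$ is nonsingular and

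$$F_i(\lambda)^{-1}=V_i^T(J_i-\lambda I)^{-1}V_i\qquad\text{for all }\lambda\in\mathbb C\setminus[a_N,b_N].\tag{5.6}$$

For $i=0$ take $J_0=A_0$. Given $J=J_{i-1}$, let $S$ and $M$ be the matrices of Lemma 3.1 with $a=a_{i-1}$ and $b=b_{i-1}$. Put $E=B_iV_{i-1}^T$, so that $EE^T=B_iB_i^T$, and define

$$J_i=\begin{pmatrix}I&0\\0&E\end{pmatrix}M\begin{pmatrix}I&0\\0&E^T\end{pmatrix}+\begin{pmatrix}0&0\\0&\eta_iA_i\end{pmatrix}.$$

Lemma 3.1 and (5.4) give

$$a\operatorname{diag}(I,H_i)\le J_i\le b\operatorname{diag}(I,H_i).$$

By (5.2) this implies $a_iI\le J_i\le b_iI$. The Schur complement of $J-\lambda I$ in $J_i-\lambda I$ is

$$\eta_iA_i-\lambda I+E\left[(a+b)I-J-S(J-\lambda I)^{-1}S\right]E^T.$$

By (3.1) and the induction hypothesis it equals $F_i(\lambda)$. Both $J-\lambda I$ and $J_i-\lambda I$ are nonsingular. So $F_i(\lambda)$ is nonsingular, and its inverse is the last diagonal block of $(J_i-\lambda I)^{-1}$. This proves the claim.

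All pivots are thus nonsingular outside $[a_N,b_N]$, and statement 1 follows from (5.5).

For statement 2 consider the ellipse

$$\lambda=\tfrac12(b_N+a_N)-\tfrac14(b_N-a_N)(\zeta+\zeta^{-1}),\qquad|\zeta|=\tilde\rho/\rho .$$

On it $|P_k(\lambda)|\le\chi_k|\zeta|^k\le2\tilde\rho^{\,k}$. From (5.6) and (5.2) we have

$$\|F_i(\lambda)^{-1}\|\le\frac1{\operatorname{dist}(\lambda,[a_N,b_N])},\qquad \|B_i\|^2\le\beta_{2,i}.$$

By block elimination, each block of $\mathcal F(\lambda)^{-1}$ is a fixed polynomial expression in the matrices $F_i(\lambda)^{-1}$, $(b_{i-1}-\lambda)B_i$ and $(a_{i-1}-\lambda)B_i^T$. By (5.5) the resolvent of $\mathcal T$ is therefore bounded on the ellipse in terms of $\tilde\rho$, $N$ and the constants in (5.2). Cauchy's formula for $P_k(\mathcal T)$ gives statement 2.

For statement 3 write $J=J_N$ and $V=V_N$. From (5.5) we get

$$(\mathcal T-\lambda I)^{-1}\Omega\hat{\mathcal K}^{-1}\Theta=\Omega\,\mathcal F(\lambda)^{-1}\Theta.$$

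The last diagonal block of this matrix is $(-1)^N\eta_NF_N(\lambda)^{-1}$. Let $P$ be a polynomial. We multiply by $P(\lambda)/\lambda$ and integrate over a contour which encloses $[a_N,b_N]$ but not $0$. Using (5.6) and $\mathcal T^{-1}\Omega\hat{\mathcal K}^{-1}\Theta=\mathcal K^{-1}$, we obtain

$$V^TP(\mathcal T)\,\mathcal K^{-1}V=(-1)^N\eta_N\,V^TP(J)J^{-1}V.\tag{5.7}$$

For $P=1$ this reads $C_N^{-1}=\eta_NV^TJ^{-1}V$. Hence $Q=\eta_N^{1/2}J^{-1/2}VC_N^{1/2}$ satisfies $Q^TQ=I$.

If the right-hand side is $Vg$ and $x_0=0$, then $g=(-1)^NC_Np_*$ and $p_k-p_*=-V^TP_k(\mathcal T)\mathcal K^{-1}Vg$. So (5.7) gives

$$C_N^{1/2}(p_k-p_*)=-Q^TP_k(J)\,Q\;C_N^{1/2}p_* .$$

Since $\|P_k(J)\|\le\chi_k$, statement 3 follows. □

## 6. A lower bound for segregated methods

We first make precise which methods are compared. With each block $i$ we associate two subspaces of $\mathbb R^{n_i}$: a space $U_i$ of corrections and a space $U_i'$ of residuals. Initially $U_i=\{0\}$, and $U_i'$ is spanned by the $i$-th block of the right-hand side. An operation applies one of the following matrices to a vector of the first space named, and enlarges the second space by the result:

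$$A_i,\ \hat C_i:\ U_i\to U_i',\qquad B_i:\ U_{i-1}\to U_i',\qquad B_i^T:\ U_i\to U_{i-1}',$$

$$\hat C_i^{-1}:\ U_i'\to U_i\quad(i\le N),\qquad C_i^{-1}:\ U_i'\to U_i\quad(i<N).$$

A *segregated method* performs finitely many operations and returns an element of $U_0\times\dots\times U_N$. All its choices and coefficients may depend on the data in an arbitrary way. The restriction is that a residual can be turned into a correction only by one of the listed solves.

For the initial guess zero, the class contains the methods of Sections 4.2 and 5 and the inexact Uzawa algorithms. It also contains Krylov methods with block diagonal, triangular or factorized preconditioners built from the $\hat C_i$, with or without inner iterations. We count only the solves with $\hat C_N$. For (1.1) this means that even exact solves with $A$ are free.

**Theorem 6.1.** *Let $N\ge1$ and $k\ge1$, and let constants $0<\beta_{1,i}\le\beta_{2,i}$ with $\kappa>1$ be given. Then there are a matrix* (5.1) *with $A_1=\dots=A_N=0$, preconditioners with $\beta_{1,i}\hat C_i\le H_i\le\beta_{2,i}\hat C_i$, and a nonzero right-hand side confined to the last block, with the following property. If a segregated method uses at most $k$ solves with $\hat C_N$, then the last block $p$ of its result satisfies*

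$$\|p-p_*\|_{C_N}\ge\chi_k\,\|p_*\|_{C_N}.$$

*Proof.* Let $X$ be the diagonal matrix of order $k+1$ with the entries $\frac12(1+\cos(j\pi/k))$, $j=0,\dots,k$. Put $(h_i,h_i')=(\beta_{2,i},\beta_{1,i})$ if $N-i$ is even, and $(h_i,h_i')=(\beta_{1,i},\beta_{2,i})$ if $N-i$ is odd. The last block has order $k+1$, and all others have order $2(k+1)$. We take $\hat C_i=I$ and

$$A_0=\begin{pmatrix}h_0I&0\\0&h_0'I\end{pmatrix},\qquad B_i=\begin{pmatrix}\sqrt{h_i}\,I&0\\0&\sqrt{h_i'}\,I\end{pmatrix}\quad(0<i<N),$$

$$B_N=\begin{pmatrix}(h_NX)^{1/2}&\left(h_N'(I-X)\right)^{1/2}\end{pmatrix}.$$

Then $H_i=\operatorname{diag}(h_iI,h_i'I)$ for $i<N$, and $H_N=h_NX+h_N'(I-X)$. So the spectral inequalities hold.

Define $\gamma_0=h_0$ and $\gamma_i=h_i/\gamma_{i-1}$, and likewise $\gamma_i'$. Then $C_i=\operatorname{diag}(\gamma_iI,\gamma_i'I)$ for $i<N$, and

$$C_N=\gamma_NX+\gamma_N'(I-X),\qquad\gamma_N/\gamma_N'=\kappa .$$

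The diagonal entries $c_0,\dots,c_k$ of $C_N$ are the extremal points of the Chebyshev polynomial of degree $k$ on $[\gamma_N',\gamma_N]$.

Let $g$ be the last block of the right-hand side, to be chosen below. Put

$$Y_\nu=\{\psi(X)g:\ \deg\psi<\nu\},\qquad W_\nu=X^{1/2}Y_\nu\times(I-X)^{1/2}Y_\nu ,$$

where $\psi$ runs through the polynomials and $Y_0=\{0\}$. We claim that, as long as at most $\nu$ solves with $\hat C_N$ have been made,

$$U_N\subset Y_\nu,\qquad U_N'\subset Y_{\nu+1},\qquad U_i,\ U_i'\subset W_\nu\quad(i<N).$$

This is true at the start, with $\nu=0$. All operations within the blocks $i<N$ multiply each half of a vector by a scalar, so they preserve $W_\nu$. Moreover,

$$B_N^TY_\nu\subset W_\nu,\qquad B_NW_\nu\subset XY_\nu+(I-X)Y_\nu\subset Y_{\nu+1},\qquad \hat C_NY_\nu\subset Y_{\nu+1}.$$

Hence the free operations preserve the inclusions. A solve with $\hat C_N$ adds a vector of $Y_{\nu+1}$ to $U_N$, after which they hold with $\nu+1$. This proves the claim.

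It follows that $p\in Y_k$. The matrix $X$ is an affine function of $C_N$, and $g=(-1)^NC_Np_*$. Therefore $p_*-p=\phi(C_N)p_*$ for a polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$.

The rest is the classical argument for the sharpness of the conjugate gradient estimate; compare Greenbaum [4]. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $c_j$, and choose $g$ such that $c_j(p_*)_j^2=|\ell_j(0)|$. The numbers $\ell_j(0)$ alternate in sign, and so do the values $\pm1$ of the Chebyshev polynomial at the nodes. Hence

$$\|p_*\|_{C_N}^2=\sum_j|\ell_j(0)|=T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)=\frac1{\chi_k}.$$

By the Cauchy–Schwarz inequality,

$$1=\sum_j\ell_j(0)\phi(c_j)\le\|p_*\|_{C_N}\,\|p-p_*\|_{C_N}.$$

The last two relations give the assertion. □

*Remark 6.2.* Consider right-hand sides confined to the last block. By Theorems 5.1(3) and 6.1, the smallest relative error $\|p-p_*\|_{C_N}/\|p_*\|_{C_N}$ that a segregated method can guarantee under (5.2) with $k$ solves with $\hat C_N$ is exactly $\chi_k$. For (1.1) under (1.2) and (1.3) the same follows from Theorem 4.3(4). For arbitrary right-hand sides, Theorems 4.3 and 5.1(2) show that the asymptotic factor $\rho$ is still attained.

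## 7. Comparison of the estimates

We return to (1.1) and put $\kappa_A=\alpha_2/\alpha_1>1$ and $\kappa_B=\beta_2/\beta_1>1$, so that $\kappa=\kappa_A\kappa_B$. Let $\lambda_\pm(t,c)$ be the roots of (2.4) for $\omega=\tau=1$.

Rescale $\hat A$ and $\hat C$ to the limit of what the one-sided conditions in [16] allow. Since $\lambda_+\lambda_-=c$, Theorems 5.1 and 5.2 of [16] then give the condition numbers

$$\kappa\cdot\lambda_+(\kappa_A,1/\kappa_B)\qquad\text{and}\qquad\kappa\big/\lambda_-(1/\kappa_A,\kappa_B).$$

In both cases the left-hand side of (2.4) has the negative value $(1-t)(1-c)$ at $\lambda=1$. Hence $\lambda_-<1<\lambda_+$, and both numbers exceed $\kappa$. For fixed $\kappa_A$ and $\kappa_B\to\infty$ the excess factors tend to $\kappa_A$ and $2-1/\kappa_A$, respectively. For $\kappa_B=1+\delta$ with $\delta\to0$ both numbers exceed $\kappa_A$ by a term of order $\sqrt\delta$, whereas $\kappa-\kappa_A$ is of order $\delta$.

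Table 1 evaluates the bounds for the constants measured in [16, Table 1] for the Stokes problem on the finest mesh, namely $\kappa_A=1/0.561$ and $\kappa_B=0.979/0.175$. The first row uses the measured ratio $1.002/0.210$ for the exact Schur complement, with $\hat C$ scaled so that the product of the two bounds is $1$. No safety factors are included. The entries are values of the estimates, not results of new experiments.

TABLE 1. Bounds for the conjugate gradient methods

| Method | Solves with $\hat A$ per step | Condition number | Factor per step |
|---|---|---|---|
| Bramble–Pasciak, [16, Theorem 4.1] | 1 | 13.3 | 0.57 |
| Symmetric, [16, Theorem 5.1] | 2 | 17.1 | 0.61 |
| Symmetric, [16, Theorem 5.2] | 2 | 14.1 | 0.58 |
| Weighted, Theorem 4.3 | 2 | 10.0 | 0.52 |

Every method in the table uses one solve with $\hat C$ per step. If the solves with $\hat A$ dominate the work, as they do in this example, the bounds still favor the Bramble–Pasciak method per unit of work. Theorem 6.1 concerns the opposite situation, in which the Schur complement preconditioner is the expensive part.

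**Concluding remarks.** Two scalar weights per block give the inexact block factorization a positive spectrum, whose bounds are the products of the bounds for the blocks. For two blocks, the one-sided condition on $\hat C$ is exchanged for the knowledge of both spectral bounds of $\hat A^{-1}A$.

The analysis requires the leading block to be positive definite on the whole space, so it does not cover the semidefinite problems of [15]. For more than two blocks we have given a Chebyshev iteration, but no conjugate gradient method. The effect of rounding errors has not been studied.
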